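# Reinforcement Learning with States Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of tabular reinforcement learning is known when every state is observed. In practice observations get lost, and the chance of losing one often depends on the state itself. We study episodic problems with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, in which each state is observed with an unknown, state-dependent probability in $[\gamma,\bar\gamma]$. Under positivity and completeness conditions, and for polynomially large $S$ and $K$, we show that the minimax regret is
$$\tilde\Theta\Big(\sqrt{H^3SAK\,\Psi}\Big),\qquad \Psi=\frac{\min\{H,1/\gamma\}\,\sqrt{1+H\bar\gamma}}{\gamma}.$$
The rate does not depend on how well conditioned the identification problem is, and knowing the missingness mechanism would not improve it. One consequence is that losing half of the observations raises the horizon exponent from $3/2$ to $7/4$. We also show that completeness cannot be dropped: without it, the regret can be $\Omega(S^{3/4}\sqrt{AK})$.

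## 1 Introduction

Reinforcement learning (RL) is the standard framework for sequential decisions whose effects unfold over time. In a fully observed tabular Markov decision process (MDP), the optimal regret is $\tilde\Theta(\sqrt{H^3SAK})$ [1, 2].

Deployed agents often have to act without seeing the state. Consider a system that adjusts a patient's dose from daily home measurements. Patients skip measurements, and they do so more often when they feel unwell. Similarly, a remotely controlled vehicle loses its link mostly in difficult terrain. In both cases the state is *missing not at random* (MNAR). The visible states misrepresent the hidden ones, and silence is itself evidence that a good policy should use.

Statistics handles MNAR data through *shadow variables*, which are informative about the missing value but do not otherwise affect whether it is seen. Under a completeness condition, they determine the odds of missingness through a linear equation [6, 7]. Mahrooghi et al. [8] use this equation in bandits with missing rewards and obtain regret that scales with its condition number. Wei et al. [9] use the next state as a shadow variable for off-policy evaluation with missing rewards. In these problems, missingness affects what is learned but does not force the agent to act blindly.

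The closest work to ours is by Chen et al. [3], who assume that observations are lost independently of the state. They obtain regret $\tilde O(\sqrt{H^3S^2AK})$, suppressing the dependence on the observation rate, and $\tilde O(H^4\sqrt{SAK})$ when losses are sufficiently rare. Ryabchenko and Mou [4] let the observation probability depend on the action, and give $\sqrt K$ regret in linear MDPs from an accurately estimated feature map. Lee and Jamieson [5] determine the minimax regret when observations are delayed but eventually arrive. The theory of revealing partially observable MDPs [10, 11] allows state-dependent observations, but its upper and lower bounds differ by polynomial factors [12]. To our knowledge, the minimax regret with MNAR states has remained open.

We make three contributions.

1. We give an algorithm with regret $\tilde O(\sqrt{H^3SAK\Psi})$ when both the dynamics and the mechanism are unknown. The condition number affects only how large $K$ must be.
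2. We prove a lower bound that matches in $S,A,H,K,\gamma$ and $\bar\gamma$, up to logarithms. It holds even when the mechanism is known.
3. We show that without completeness, the dependence on $S$ is polynomially worse.

Section 2 defines the problem. Section 3 presents the matching bounds, and Section 4 treats the case without completeness. Section 5 discusses limitations. The algorithms are in Appendix A and the proofs in Appendix B.

## 2 Formalization and Problem Setup

An episode has $H$ steps. The state $s_h$ lies in a known set $\mathcal S_h$ of size at most $S$, and there are $A$ actions. The law of $s_1$ and the rewards $r_h(s,a)\in[0,1]$ are known. The transitions $P_h(s'\mid s,a)$ are unknown. We add a single terminal state at step $H+1$.

Let $O_h\in\{0,1\}$ indicate whether $s_h$ is observed. We set $O_1=O_{H+1}=1$. For $2\le h\le H$, given $s_h$ and the past,
$$\mathbb P(O_h=1)=\gamma_h(s_h)\in[\gamma,\bar\gamma].$$
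The agent knows the bounds $0<\gamma\le\bar\gamma\le1$, but not the functions $\gamma_h$. If $O_h=0$, it sees only the symbol "?". If $O_h=1$, it sees $s_h$ and, as in [4], the total reward collected so far. A *model* is a choice of transitions together with a mechanism that obeys these bounds.

A policy maps the observed history to actions. With $J(\pi)$ its expected total reward, the regret is
$$R_K=\sum_{k=1}^K\Big(\max_\pi J(\pi)-J(\pi_k)\Big).$$
The comparator therefore faces the same missingness as the agent. We write $\iota=\log(SAHK)$, and $C,c$ denote positive absolute constants.

After an observation, the future is independent of the past, and the agent sees only "?" until the next observation. By backward induction, some optimal policy assigns to each observed pair $(h,s)$ a *plan* $u=(u_h,\dots,u_H)$ and follows it until the next observation (cf. [4]). We call $y=(h,s,u)$ a *run*. It ends at the next observation time $\tau\le H+1$.

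## 3 RL with Missing States

We first require that no state is too hard to reach.

**Assumption 1 (Positivity).** For every $h$ and $s\in\mathcal S_h$, some policy visits $s$ at step $h$ with probability at least $1/\kappa$.

### 3.1 Missing Not At Random (MNAR)

Define the observed kernel and the odds of missingness by
$$N_h(s'\mid s,a)=P_h(s'\mid s,a)\,\gamma_{h+1}(s'),\qquad w_h(s)=\frac{1-\gamma_h(s)}{\gamma_h(s)},$$
with $\gamma_1=\gamma_{H+1}=1$. The kernel $N_h$ can be estimated from consecutive observations. The odds satisfy
$$\sum_{s'}N_h(s'\mid s,a)\,\big(1+w_{h+1}(s')\big)=1\qquad\text{for all }(s,a).\tag{1}$$
This is the identifying equation of [6, 7, 8], with the previous state and action serving as the shadow variable. The next assumption makes its solution unique and stable.

**Assumption 2 (Completeness).** For every $h<H$ and every $g:\mathcal S_{h+1}\to\mathbb R$,
$$\max_{s,a}\Big|\sum_{s'}P_h(s'\mid s,a)g(s')\Big|\ge\|g\|_\infty/\kappa .$$

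This holds for some $\kappa$ exactly when each transition matrix has full column rank. The agent does not need to know $\kappa$.

Identification alone does not give low regret. A good policy may play action $a$ in state $s$ only when $s$ is hidden. Sampling $N_h(\cdot\mid s,a)$ directly then costs constant regret per sample.

Algorithm 1 therefore uses (1) only for a rough calibration. It corrects the remaining error with data from near-optimal policies. Each run supplies separate samples of the state before and after a blind action. The algorithm relates the two by regressing across runs.

**Theorem 1 (Regret guarantee for Algorithm 1).** Under Assumptions 1 and 2, for every $K\ge(2\kappa SAH/\gamma)^{C}$,
$$\mathbb E[R_K]\le C\sqrt{\iota^3H^3SAK\,\Psi},\qquad \Psi=\frac{\min\{H,1/\gamma\}\sqrt{1+H\bar\gamma}}{\gamma}.$$

The next result shows that every factor in $\Psi$ is needed.

**Theorem 2 (Minimax lower bound).** Suppose that $A\ge2$, $\gamma\le1/2$, $\gamma\log_AH\le1$, $S\ge C(H/\gamma)^3$, $H\ge C\log S$ and $K\ge(SAH/\gamma)^C$. For every $\bar\gamma\in[\gamma,1]$ and every algorithm, there is an instance satisfying Assumptions 1 and 2 with $\kappa=1$ on which
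$$\mathbb E[R_K]\ge c\sqrt{\iota^{-3}H^3SAK\,\Psi}.$$
This holds even if the algorithm is given the mechanism.

For example, if $\gamma=1/2$ and $A\ge\sqrt H$, the minimax regret is $\tilde\Theta(H^{7/4}\sqrt{SAK})$.

**Discussion 1.** The three factors in $\Psi$ have different origins.

- The factor $1/\gamma$ is the loss of samples.
- The factor $\min\{H,1/\gamma\}$ is the length of a blind plan, which governs the logarithm of the number of plans.
- The factor $\sqrt{1+H\bar\gamma}$ arises because one run must be evaluated with data from others. An outcome that is rare in the first run may be common, and hence noisy, in the others. The error then depends on a fourth moment instead of a variance (Lemma 4).

### 3.2 Missing Completely At Random (MCAR)

If $\gamma_h(s)$ does not depend on $s$, we recover the mechanism of [3].

**Corollary 1 (MCAR regret guarantee).** Suppose the mechanism is known to be state-independent, with unknown rates in $[\gamma,\bar\gamma]$. Then the bound of Theorem 1 is achievable under Assumption 1 alone, and without reward feedback.

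Theorem 2 with $\bar\gamma=\gamma$ gives the matching lower bound for a common rate. The table lists the minimax regret divided by $\sqrt{SAK}$, up to logarithms.

| | $\gamma\ge 1/H$ | $\gamma\le1/H$ |
|---|---|---|
| MCAR ($\bar\gamma=\gamma$) | $H^{7/4}\gamma^{-3/4}$ | $H^{2}\gamma^{-1/2}$ |
| MNAR ($\bar\gamma=1$) | $H^{7/4}\gamma^{-1}$ | $H^{9/4}\gamma^{-1/2}$ |

## 4 RL with Missing States without Completeness

Since $\kappa$ does not appear in the rate, one may ask whether Assumption 2 is an artifact of the analysis. It is not.

**Theorem 3 (Lower bound without completeness).** Let $H=3$, $\gamma=1/2$, $\bar\gamma=1$, $A\ge S\ge C$ and $K\ge S^{3/2}A$. For every algorithm, there is an instance satisfying Assumption 1 with $\kappa=2S$ on which
$$\mathbb E[R_K]\ge c\,S^{3/4}\sqrt{AK}.$$

Under completeness, Theorem 1 gives $\tilde O(\sqrt{SAK})$ for the same parameters and large $K$.

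## 5 Limitations and Concluding Remarks

We determined the minimax regret of tabular RL with MNAR states under positivity and completeness. The result is statistical: the algorithm searches over policies and models and is not computationally efficient. The threshold on $K$ is a polynomial of high degree that we have not optimized. The lower bound requires $S$ to be polynomially large in $H/\gamma$, and it does not cover $\gamma$ close to one. We do not know whether the exponent $3/4$ in Theorem 3 is optimal.

# Appendix

Appendix A defines the algorithms. Appendix B proves the upper bounds and then the lower bounds.

## A Main Algorithms

The algorithm uses phased elimination with optimal design [13, 14], a reference value function [15], and an augmented inverse-weighting correction [16].

**Plans.** We restrict plans to play a default action after $\min\{H,\lceil3\iota/\gamma\rceil\}$ steps. This costs at most $H^2e^{-3\iota}\le1/K$ per episode. Let $\pi^*$ be a restricted policy that is optimal among restricted policies from every $(h,s)$. Let $d^\pi(y)$ be the probability that $\pi$ starts run $y$. Each policy has at most $HS$ runs.

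**Features.** For a run $y=(h,s,u)$, let $\xi$ be the observable 0/1 vector with exactly two ones, at
$$(h,\mathsf{start},s,u_h)\quad\text{and}\quad(\tau,\mathsf{end},s_\tau,u_\tau).$$
Here $u_\tau$ is the action that would have been played had $s_\tau$ been missing, and $u_{H+1}$ is the default action. Put $X^y=\mathbb E[\xi\mid y]$, a vector of dimension at most $4HSA$. Let $X^y_t$ be its block with first index $t$. Define a linear map $T_t$ on this block by
$$T_te_{(\mathsf{start},s,a)}=N_t(\cdot\mid s,a),\qquad T_te_{(\mathsf{end},s,a)}=w_t(s)N_t(\cdot\mid s,a).$$
Multiplying by the odds turns observed mass into hidden mass, so
$$(T_tX^y_t)(s')=\mathbb P(\tau=t+1,\ s_{t+1}=s'\mid y)\qquad(t\ge h).\tag{2}$$
Let $\Phi^\pi$ be the list of vectors $d^\pi(y)X^y$ over the runs of $\pi$. Each entry is the probability of an observable event. An index $\mathfrak m$ marks quantities computed in model $\mathfrak m$.

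> **Algorithm 1 (MNAR elimination).**
> 1. Run Algorithm 2 to obtain a set of models $\mathcal C$. Fix $\mathfrak m_0\in\mathcal C$, and let $V_h(s)$ be its optimal value function over restricted policies.
> 2. For a run $y=(h,s,u)$, write $V(y)=V_h(s)$. Let $R$ be the reward collected at steps $h,\dots,\tau-1$. Put $Y=R+V_\tau(s_\tau)$ and $q(y)=\mathbb E[Y\mid y]$.
> 3. Let $\Pi$ be the set of policies all of whose runs satisfy $q_{\mathfrak m_0}(y)\ge V(y)-K^{-1/8}$. Set $n=\lceil\sqrt K\rceil$.
> 4. Until $K$ episodes have been played:
>    - Run Algorithm 3 to obtain a pilot model.
>    - Play $n$ policies drawn independently from the design $\mu$ of Lemma 4.
>    - Compute the estimates $\tilde J(\pi)$ in (4).
>    - Remove from $\Pi$ every $\pi$ with $\tilde J(\pi)<\max_\Pi\tilde J-2\varepsilon_n$, where $\varepsilon_n=C\sqrt{\iota^3H^3SA\Psi/n}$.
>    - Double $n$.

> **Algorithm 2 (Calibration).** Start with the set $\mathcal C$ of all models. For $h=1,\dots,H-1$:
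> 1. Fix a model in $\mathcal C$. For each $(s,a)$, play for $\lceil K^{1/3}\rceil$ episodes a policy that maximizes this model's probability of observing $s$ at step $h$, and then plays $a$.
> 2. Keep the models whose $N_h$ is entrywise within $K^{-1/7}$ of the empirical frequencies.

> **Algorithm 3 (Pilot).** Start with $\mathcal C'=\mathcal C$. Let $n_0=\lceil CHSA\iota\rceil$ and $\zeta=C\sqrt{n_0\iota/n}$. Repeat $n_0$ times:
> 1. Choose $\pi\in\Pi$ maximizing the sup-norm diameter of $\{\Phi^\pi_{\mathfrak m}:\mathfrak m\in\mathcal C'\}$, and play it $\lfloor n/n_0\rfloor$ times.
> 2. Keep the models whose $\Phi^\pi_{\mathfrak m}$ is entrywise within $\zeta$ of the empirical frequencies.
>
> Return any remaining model.

If a set of models becomes empty, the agent plays arbitrarily from then on.

**The estimator.** Hats refer to the pilot model. For a realized run $x=(h,s,u)$ and a function $g$ on $\mathcal S_{t+1}$, define the residuals
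$$Z^x_t(g)=\mathbb 1\{\tau=t+1\}\frac{g(s_{t+1})}{\hat\gamma_{t+1}(s_{t+1})}-\Big\langle\hat T_t\xi_t,\frac{g}{\hat\gamma_{t+1}}\Big\rangle\qquad(1\le t\le H),$$
$$Z^x_0=R-r_h(s,u_h)-\hat w_\tau(s_\tau)\,r_\tau(s_\tau,u_\tau),$$
with $r_{H+1}=0$.

For a run $y=(h,s,u)$, set $f^y_{H+1}=-V(y)$ and, for $h<t\le H$,
$$f^y_t(s')=\hat\gamma_t(s')\big(V_t(s')-V(y)\big)+\big(1-\hat\gamma_t(s')\big)\big(r_t+\hat P_tf^y_{t+1}\big)(s',u_t).$$
This is the pilot's prediction of the remaining part of $Y$, minus $V(y)$. Hence $|f^y_t|\le H$. For $t\ge h$, put
$$\nu^y_t(s')=\hat{\mathbb P}(\tau>t,\ s_{t+1}=s'\mid y)+\frac1{SH^2}.$$
Terms in which $t$ precedes the start of a run are zero and are omitted below.

Let $\bar d(y)=\max_{\pi\in\Pi}\hat d^\pi(y)$. A run has *class* $j\le\lceil\log_2K\rceil$ if $2^{-j}<\bar d(y)\le2^{1-j}$. For a distribution $\mu$ on $\Pi$, define
$$\Lambda_j=\sum_{x\text{ of class }j}\hat d^\mu(x)\hat X^x\hat X^{x\top},\qquad \Lambda_{j,t,s'}=\sum_{x\text{ of class }j}\hat d^\mu(x)\frac{\hat X^x_t\hat X_t^{x\top}}{\nu^x_t(s')}.$$
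Inverses are taken on the span of the corresponding features. For runs $x,y$ of the same class $j$, define the weights
$$g_0^{y,x}=\hat X^{y\top}\Lambda_j^{-1}\hat X^x,\qquad g_t^{y,x}(s')=\frac{f^y_{t+1}(s')}{\nu^x_t(s')}\,\hat X_t^{y\top}\Lambda_{j,t,s'}^{-1}\hat X^x_t .$$
One episode yields the statistic
$$\psi_y=\sum_{x}\Big(g_0^{y,x}Z^x_0+\sum_{t=1}^HZ^x_t(g^{y,x}_t)\Big),\tag{3}$$
where $x$ ranges over the runs of that episode in the class of $y$. If $y$ has no class, set $\psi_y=0$. With $\bar\psi_y$ the average over the $n$ episodes, the estimate is
$$\tilde J(\pi)=\mathbb E[V_1(s_1)]+\sum_y\hat d^\pi(y)\big(\hat q(y)-V(y)+\bar\psi_y\big).\tag{4}$$

## B Technical Proofs

### B.1 Proof of Theorem 1

Write $a\preceq b$ if $a\le(2\kappa SAH\iota/\gamma)^{C'}b$ for an absolute constant $C'$. By the threshold on $K$, a bound $a\preceq K^{-\alpha}$ implies $a\le K^{-\alpha'}$ for each fixed pair $\alpha'<\alpha$ used below.

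**Lemma 1 (Calibration).** With probability at least $1-K^{-2}$, the following hold.

1. The true model is in $\mathcal C$.
2. Every model in $\mathcal C$ has $N,w,P$ and observation probabilities within $\preceq K^{-1/7}$ of the truth. The same bound holds for the total variation between trajectory laws, for any policy and starting point.
3. The initial set $\Pi$ contains $\pi^*$. Its runs satisfy $|q_{\mathfrak m}(y)-V(y)|\le2K^{-1/8}$ for all $\mathfrak m\in\mathcal C$.

*Proof.* We induct on $h$. Suppose the retained models are accurate through the observation at step $h$. By Assumption 1, the policy used for $(s,a)$ observes $s$ with probability at least $\gamma/(2\kappa)$. By the Chernoff and Hoeffding bounds, the empirical $N_h$ has error $\preceq K^{-1/6}$. So the true model is kept.

Let $(N',w')$ belong to any retained model. Subtracting the two versions of (1) gives
$$\sum_{s'}P_h(s'\mid s,a)\,\gamma_{h+1}(s')\,(w_{h+1}-w'_{h+1})(s')=\sum_{s'}(N'_h-N_h)(s'\mid s,a)\,(1+w'_{h+1}(s')).$$
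The right side is at most $2SK^{-1/7}/\gamma$ in absolute value. Assumption 2 then gives
$$\|w_{h+1}-w'_{h+1}\|_\infty\le2\kappa SK^{-1/7}/\gamma^2 .$$
The identities $P=N(1+w)$ and $\gamma_h=1/(1+w_h)$ give the other parameter bounds. A step-by-step coupling gives the total variation bound.

It follows that $V$ is within $\preceq K^{-1/7}$ of the true restricted optimal value, and that each $q_{\mathfrak m}$ is that close to $q$. Together with $q_{\mathfrak m_0}(y)\le V(y)$, this proves the third claim. ∎

The next lemma uses the determinant argument familiar from bilinear classes [17], and an operator expansion as in [10].

**Lemma 2 (Pilot).** With probability at least $1-K^{-2}$, every $\pi\in\Pi$ satisfies
$$\sum_y\big\|d^\pi(y)X^y-\hat d^\pi(y)\hat X^y\big\|_1\preceq n^{-1/2}.$$

*Proof.* By Hoeffding's inequality, the true model is never removed. For a model $\mathfrak m$, define
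$$e(\pi,\mathfrak m)=\max_{z\in\Phi^\pi}\max_t\|(T_t-T^{\mathfrak m}_t)z_t\|_\infty .$$
We first show that
$$e(\pi,\mathfrak m)\preceq\|\Phi^\pi-\Phi^\pi_{\mathfrak m}\|_\infty\preceq e(\pi,\mathfrak m).\tag{5}$$

For the first inequality, write
$$(T_t-T_t^{\mathfrak m})z_t=(T_tz_t-T^{\mathfrak m}_tz^{\mathfrak m}_t)+T^{\mathfrak m}_t(z^{\mathfrak m}_t-z_t).$$
By (2), the first bracket consists of entries of $z_{t+1}-z^{\mathfrak m}_{t+1}$. The entries of $T_t^{\mathfrak m}$ are at most $1/\gamma$.

For the second inequality, let $v_t(h,s,s')$ be the probability that $s'$ is observed at step $t$ and that the previous observation was $(h,s)$. Let $v_1$ be the initial law. Entries of $\Phi^\pi$ are sums of entries of these vectors. By (2), $v_{t+1}=\mathcal T_tv_t$ for a nonnegative linear map $\mathcal T_t$ built from $T_t$ and $\pi$. Hence
$$v_t-v^{\mathfrak m}_t=\sum_{i<t}\mathcal T^{\mathfrak m}_{t-1}\cdots\mathcal T^{\mathfrak m}_{i+1}(\mathcal T_i-\mathcal T^{\mathfrak m}_i)v_i .$$
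The entries of $(\mathcal T_i-\mathcal T_i^{\mathfrak m})v_i$ are bounded by $e(\pi,\mathfrak m)$. Column $(h,s,s')$ of a nonempty product of these operators equals $1/\gamma^{\mathfrak m}_{i+1}(s')$ times a vector of conditional probabilities of disjoint events. Its $\ell_1$ norm is therefore at most $1/\gamma$. This proves (5).

Let $\pi_i$ be the policy of round $i$, and put
$$\Sigma_i=\zeta^2I+\sum_{i'<i}\ \sum_{z\in\Phi^{\pi_{i'}}}zz^\top .$$
If $\mathfrak m$ survives to round $i$, then by (5) each row of $T_t-T^{\mathfrak m}_t$ has $\Sigma_i$-norm $\preceq\zeta$.

If some $z\in\Phi^{\pi_i}$ has $\|z\|_{\Sigma_i^{-1}}>1$, the determinant at least doubles in round $i$. The log-determinant grows by at most $4HSA\log(1+2HSn)$ in total. So in some round, all these norms are at most one.

In that round, Cauchy–Schwarz gives $e(\pi_i,\mathfrak m)\preceq\zeta$ for every surviving model. By (5) and the choice of $\pi_i$, every policy in $\Pi$ then has diameter $\preceq\zeta$. Diameters never increase, and $\zeta\preceq n^{-1/2}$. ∎

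**Lemma 3 (Residuals).** Under the true model,
$$\mathbb E[Z_t^x(g)\mid x]=\Big\langle(T_t-\hat T_t)X^x_t,\frac g{\hat\gamma_{t+1}}\Big\rangle,\qquad\mathbb E[Z^x_0\mid x]=\langle X^x,e_0\rangle .\tag{6}$$
Here $e_0(t,\mathsf{end},s,a)=(w_t-\hat w_t)(s)r_t(s,a)$, and $e_0$ vanishes on the other coordinates. Moreover, $q(y)-\hat q(y)=\mathcal E^y(X^y)$ for the linear functional
$$\mathcal E^y(X)=\langle X,e_0\rangle+\sum_t\Big\langle(T_t-\hat T_t)X_t,\frac{f^y_{t+1}}{\hat\gamma_{t+1}}\Big\rangle .$$

*Proof.* The first formula in (6) follows from (2). The second holds because the run is hidden in state $s$ at step $t$ with probability $w_t(s)X^x(t,\mathsf{end},s,u_t)$.

For the last claim, every realization of the run $y$ satisfies
$$\sum_tZ^y_t(f^y_{t+1})=\frac{f^y_\tau(s_\tau)}{\hat\gamma_\tau(s_\tau)}-\hat P_hf^y_{h+1}(s,u_h)-\hat w_\tau(s_\tau)\,\hat P_\tau f^y_{\tau+1}(s_\tau,u_\tau),$$
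where the last term is absent if $\tau=H+1$. Substitute the definition of $f^y_\tau$ and add $Z^y_0$. The result is
$$Y-V(y)-(r_h+\hat P_hf^y_{h+1})(s,u_h)=Y-\hat q(y).$$
Take expectations and apply (6). ∎

For $y=(h,s,u)$, define
$$\sigma_y^2=\hat{\mathbb E}\big[(Y-V(y))^2+(\tau-h)^2\mid y\big]\ge1 .$$
We record two properties of $\sigma_y$.

First, under the pilot model, $\sum_{\text{runs}}(Y-\hat q(y))$ is a sum of martingale differences. It equals the total reward minus $V_1(s_1)$ minus $\sum_{\text{runs}}(\hat q(y)-V(y))$. By Lemma 1, it is at most $2H$ in absolute value. The run lengths sum to $H$. Therefore $\sum_y\hat d^\pi(y)\sigma_y^2\le6H^2$. The expected number of runs is at most $1+H\bar\gamma$, so Cauchy–Schwarz gives
$$\sum_y\hat d^\pi(y)\sigma_y\le\sqrt6\,H\sqrt{1+H\bar\gamma}.\tag{7}$$

Second, on $\{\tau>t\}$, condition on the path through $s_{t+1}$. The pilot's conditional mean of $Y-V(y)$ is $f^y_{t+1}(s_{t+1})$ plus a reward in $[0,\tau-h]$. Jensen's inequality gives $\hat{\mathbb E}[\mathbb 1\{\tau>t\}f^y_{t+1}(s_{t+1})^2\mid y]\le2\sigma_y^2$. Since $|f^y_{t+1}|\le H$,
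$$\sum_{s'}\nu^y_t(s')f^y_{t+1}(s')^4\le3H^2\sigma_y^2,\qquad\sum_{s'}\nu_t^y(s')\le2.\tag{8}$$

**Lemma 4 (Design).** Let $d_0=4HSA\lceil\log_2K\rceil$. For a run $y$ of class $j$, let
$$\mathcal V_y=\sum_{t,s'}f^y_{t+1}(s')^2\,\|\hat X^y_t\|^2_{\Lambda_{j,t,s'}^{-1}} .$$
There is a design $\mu$ such that every $\pi\in\Pi$ satisfies
$$\sum_y\hat d^\pi(y)\|\hat X^y\|^2_{\Lambda_j^{-1}}\le2d_0,\qquad\sum_y\hat d^\pi(y)\frac{\mathcal V_y}{H\sigma_y}\le3d_0 .\tag{9}$$
The sums range over runs that have a class.

*Proof.* Let $\mu_0$ maximize $\sum_j\log\det\Lambda_j$. As in [14], its first-order condition gives the first inequality with $d_0$ in place of $2d_0$. So the first inequality holds for every $\mu\ge\mu_0/2$.

Let $F(\mu,\mu')$ be the second sum, computed with design $\mu$ and averaged over $\pi\sim\mu'$. It is linear in $\mu'$, and it is convex and continuous on $\{\mu\ge\mu_0/2\}$. For $\mu=(\mu'+\mu_0)/2$ we have $F(\mu,\mu')\le2F(\mu,\mu)$. By the minimax theorem, it suffices to prove $F(\mu,\mu)\le3d_0/2$.

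Fix $j$ and $t$. Abbreviate $m_y=\hat d^\mu(y)$, $\phi_y=\hat X^y_t$ and $\nu_y=\nu^y_t$. Change coordinates so that $\sum_ym_y\phi_y\phi_y^\top=I$. Then $\sum_ym_y\|\phi_y\|^2\le2SA$.

Fix $s'$ and write $\Lambda=\Lambda_{j,t,s'}$. We have $\sum_ym_y\|\Lambda^{-1}\phi_y\|^2/\nu_y(s')=\operatorname{tr}\Lambda^{-1}$. So for any numbers $a_y$, Cauchy–Schwarz gives
$$\sum_ym_ya_y\,\phi_y^\top\Lambda^{-1}\phi_y\le\Big(\sum_ym_y\nu_y(s')a_y^2\|\phi_y\|^2\Big)^{1/2}\big(\operatorname{tr}\Lambda^{-1}\big)^{1/2}.$$
With $a_y=1$, the left side equals $\operatorname{tr}\Lambda^{-1}$. Hence
$$\operatorname{tr}\Lambda^{-1}\le\sum_ym_y\nu_y(s')\|\phi_y\|^2 .$$

Now take $a_y=f^y_{t+1}(s')^2/(H\sigma_y)$, sum over $s'$, and apply Cauchy–Schwarz again. By (8), the pair $(j,t)$ contributes at most $\sqrt6\sum_ym_y\|\phi_y\|^2\le6SA$. Summing over $j$ and $t$ gives $3d_0/2$. ∎

**Lemma 5 (Estimation).** On the events of Lemmas 1 and 2, with probability at least $1-K^{-2}$, every $\pi\in\Pi$ satisfies $|\tilde J(\pi)-J(\pi)|\le\varepsilon_n$.

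*Proof.* We bound the range, bias and variance of $\psi_y$.

*Range.* By (9), $\bar d(y)\|\hat X^y\|^2_{\Lambda_j^{-1}}\le2d_0$. In the formula $\|X\|^2_{\Lambda^{-1}}=\sup_z(2\langle z,X\rangle-z^\top\Lambda z)$, restrict $z$ to block $t$. Since $\nu\le2$, this gives
$$\|\hat X^y_t\|^2_{\Lambda^{-1}_{j,t,s'}}\le2\|\hat X^y\|^2_{\Lambda_j^{-1}} .$$
Within a class, the values of $\bar d$ differ by a factor of at most two, and $\nu\ge1/(SH^2)$. So all weights $g^{y,x}$, and $\psi_y$ itself, are $\preceq1/\bar d(y)$ in absolute value.

*Bias.* By the definition of the weights,
$$\sum_x\hat d^\mu(x)g_0^{y,x}\hat X^x=\hat X^y,\qquad\sum_x\hat d^\mu(x)g^{y,x}_t(s')\hat X^x_t=f^y_{t+1}(s')\hat X^y_t .$$
By (6), $\mathbb E\psi_y$ is a linear function of the vectors $d^\mu(x)X^x$. Its coefficients are $\preceq K^{-1/7}/\bar d(y)$ by Lemma 1. Replacing these vectors by $\hat d^\mu(x)\hat X^x$ turns it into $\mathcal E^y(\hat X^y)$. Lemma 2 therefore gives
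$$\bar d(y)\,\big|\mathbb E\psi_y-\mathcal E^y(\hat X^y)\big|\preceq K^{-1/7}n^{-1/2}.\tag{10}$$
This also holds for runs without a class, because they have $\bar d(y)\le1/K$.

*Variance.* We first work under the pilot model. Let $U_t$ be the sum of the terms $Z^x_t$ in (3). At most two runs contribute to it. It is determined by the policy and the observations through step $t+1$. It has mean zero given the policy and the observations through step $t-1$. Separating even and odd $t$ gives $\hat{\mathbb E}(\sum_tU_t)^2\le2\sum_t\hat{\mathbb E}U_t^2$.

After the first step of a run, the two parts of $Z^x_t(g)$ are supported on the disjoint events $\{\tau=t+1\}$ and $\{\tau=t\}$. Each has second moment at most $\gamma^{-1}\sum_{s'}\nu^x_t(s')g(s')^2$. For the second part, this uses $\hat w\le1/\gamma$ and $(\hat Pg)^2\le\hat Pg^2$. At the first step, $Z_t^x(g)$ is the first part minus its mean. Thus
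$$\hat{\mathbb E}\Big(\sum_tU_t\Big)^2\le\frac8\gamma\sum_{t,x,s'}\hat d^\mu(x)\nu^x_t(s')g_t^{y,x}(s')^2=\frac{8\mathcal V_y}\gamma .$$

The residuals $Z_0^x$ are martingale differences across runs. Each is a difference of two nonnegative terms, so
$$\hat{\mathbb E}(Z_0^x)^2\le\hat{\mathbb E}(\tau-h)^2+\hat{\mathbb E}\,\hat w_\tau(s_\tau)^2\le2H/\gamma .$$
Here we used $\hat{\mathbb E}(\tau-h)\le1/\gamma$ and $\hat{\mathbb E}\hat w_\tau(s_\tau)=\hat{\mathbb E}(\tau-h-1)\le H$. Altogether,
$$\hat{\mathbb E}\psi_y^2\le\frac{16\mathcal V_y+4H\|\hat X^y\|^2_{\Lambda_j^{-1}}}{\gamma}.$$
By (7), (9) and Cauchy–Schwarz,
$$\sum_y\hat d^\pi(y)\sqrt{\hat{\mathbb E}\psi_y^2}\le C\sqrt{d_0H^2\sqrt{1+H\bar\gamma}\,/\gamma}.\tag{11}$$
To return to the true model, Lemma 1 and the range bound give $\bar d(y)^2|\mathbb E\psi_y^2-\hat{\mathbb E}\psi_y^2|\preceq K^{-1/7}$.

*Conclusion.* Telescoping over runs gives $J(\pi)=\mathbb E[V_1(s_1)]+\sum_yd^\pi(y)(q(y)-V(y))$. By Lemma 3,
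$$\begin{aligned}J(\pi)-\tilde J(\pi)={}&\sum_y(d^\pi-\hat d^\pi)(y)\,\big(\hat q(y)-V(y)\big)+\sum_y\mathcal E^y\big(d^\pi(y)X^y-\hat d^\pi(y)\hat X^y\big)\\&+\sum_y\hat d^\pi(y)\big(\mathcal E^y(\hat X^y)-\mathbb E\psi_y\big)+\sum_y\hat d^\pi(y)\big(\mathbb E\psi_y-\bar\psi_y\big).\end{aligned}$$
The first three sums are $\preceq K^{-1/8}n^{-1/2}$ in absolute value, by Lemmas 1 and 2 and by (10).

For the last sum, apply Bernstein's inequality to each $\bar\psi_y$ and take a union bound over runs. The logarithm of the number of runs is at most $C\iota^2\min\{H,1/\gamma\}$. By (11), the leading term is at most $\varepsilon_n/2$. The range term and the change of model add $\preceq n^{-1}+K^{-1/14}n^{-1/2}$.

Since $n\ge\sqrt K$, the terms other than the leading one total at most $n^{-1/2}\le\varepsilon_n/2$. ∎

*Proof of Theorem 1.* There are $O(\log K)$ phases, so the failure events contribute $O(H)$ to the expected regret. Calibration, the first phase and the restriction on plans contribute $O(H\sqrt K)$.

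By Lemma 5, $\pi^*$ is never removed, and a policy that survives a phase of size $n$ is within $4\varepsilon_n$ of it. The next phase uses at most $4n$ episodes. The sum of $16n\varepsilon_n$ over the doubling phases is $O(K\varepsilon_K)$. ∎

*Proof of Corollary 1.* Restrict all models to state-independent mechanisms. Then $\gamma_{h+1}=\sum_{s'}N_h(s'\mid s,a)$, so Lemma 1 holds without Assumption 2. That assumption is used nowhere else.

To avoid reward feedback, delete $Z_0$ from (3). Also require each pilot rate $\hat\gamma_t$ to be within $C\sqrt{\hat\gamma_t\iota/n}$ of the observation frequency in the pilot episodes. The true model meets this requirement with probability at least $1-K^{-2}$. The uncorrected error is then
$$\sum_yd^\pi(y)\,|\langle X^y,e_0\rangle|\le\sum_t|\gamma_t/\hat\gamma_t-1|\le CH\sqrt{\iota/(\gamma n)},$$
which is absorbed in $\varepsilon_n$. ∎

### B.2 A testing lemma

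Both lower bounds use the second-moment method with a stopping time, as in [12]. We condition on the algorithm's internal randomness throughout.

**Lemma 6.** In each round $i$, side information is drawn and then a record is drawn. Suppose that the conditional law of the side information is the same under $\mathbb P_0$ and under every $\mathbb P_\theta$. Suppose also that the conditional likelihood ratios of the record satisfy
$$\mathbb E_0[L_i^\theta L_i^{\theta'}\mid\text{past, side information}]\le1+I_i\,\chi(\theta,\theta').$$
Here $I_i\ge0$ is determined before the record is drawn, $\chi\ge0$, and $\mathbb Ee^{\chi(\theta,\theta')}\le2$ for independent $\theta,\theta'$. Then for every $a\in(0,1]$,
$$\mathrm{TV}(\mathbb E_\theta\mathbb P_\theta,\mathbb P_0)\le\sqrt a+\frac1a\,\mathbb E_0\sum_iI_i .$$

*Proof.* Stop just before the first record for which the running sum of the $I_i$ would exceed $a$. Let $\mathbb Q$ be the mixture that follows $\mathbb P_\theta$ until then and $\mathbb P_0$ afterwards.

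Under $\mathbb P_0$, the product $\prod_iL_i^\theta L_i^{\theta'}e^{-I_i\chi}$ is a supermartingale. So the chi-square divergence of $\mathbb Q$ from $\mathbb P_0$ is at most $\mathbb Ee^{a\chi}-1\le2^a-1\le a$. Hence $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le\sqrt a/2$. Also,
$$\mathrm{TV}(\mathbb Q,\mathbb E_\theta\mathbb P_\theta)\le\mathbb Q(\text{stop})\le\mathbb P_0(\text{stop})+\sqrt a/2 .$$
Markov's inequality finishes the proof. ∎

If $Z$ is a sum of $n$ independent signs divided by $\sqrt n$, then $\mathbb Ee^{tZ^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. So both $\chi=Z^2/4$ and $\chi=(1+|Z|)/4$ satisfy the moment condition.

### B.3 Proof of Theorem 2

The waiting state and tree below follow [2]. Rewarding a long blind action sequence is an idea from [5]. We use rewards in $[-1,1]$; rescaling them to $[0,1]$ halves the regret.

**Parameters.** Let
$$L=\lceil\min\{H/100,1/\gamma\}\rceil,\qquad W=\lceil\min\{L+1,3\iota/\bar\gamma\}\rceil+\lceil C_1\log S\rceil,$$
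$$G=\lfloor H/(36W)\rfloor,\qquad p=1/(8G),\qquad H'=\lfloor H/12\rfloor .$$
Let $M$ be the largest power of two with $M^2\le1/p$. Let $Q$ be the smallest power of two with $Q\ge M/\gamma$.

An action encodes $\lfloor\log_2A\rfloor$ bits. Let $m$ and $k$ be the numbers of actions needed to spell $\log_2M$ and $\log_2Q$ bits. The hypotheses give $G\ge1$ and $\gamma(m+k+L)=O(1)$. So
$$b_0=(1-\gamma)^{m+1}\quad\text{and}\quad b_1=(1-\gamma)^{k+m+L+1}$$
are bounded below by absolute constants.

**The stages.** The last $\lfloor H/4\rfloor$ steps begin with $G$ stages. Each stage has three blocks of $W$ steps. The state $\mathsf{rest}$ is observed with probability $\bar\gamma$, and every other state with probability $\gamma$. A stage proceeds as follows, with states carrying step counters where needed.

1. The agent stays in $\mathsf{rest}$ during the first block and then moves to a hub. It leaves the hub at a step of its choice in the second block, and must leave by the last one. It then descends a binary tree to one of $S'$ leaves.

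2. A fair coin selects a branch. The *arm branch* remembers the leaf and ignores the next $m$ actions. The *mask branch* forgets the leaf and stores the label $y\in[M]$ spelled by these actions.

3. The next action is the *pull*. Action $0$ pays $1$ in the arm branch and $0$ in the mask branch. Every other action pays $1/2$ in both.

4. The pull leads to a *puzzle state* $(z,x,i,j,b)$. The components $x\in\{0,1\}^{\log_2Q}$, $i,j\in[L]$ and $b\in\{0,1\}$ are uniform and independent.
   - From the arm branch, each label $z\in[M]$ has probability $p$.
   - From mask $y$, the label $y$ has probability $p$ and every other label has probability $1/M$.
   - The remaining probability goes to $z=\bot$.

5. The next $k$ actions spell a vector $v$. Piece by piece, they add $\langle x,v\rangle$ to $b$ modulo 2 and erase $x$.

6. The next $m$ actions spell a label. At the first mismatch with $z$, the state returns to $\mathsf{rest}$ and stays there until the next stage. The label $\bot$ always mismatches.

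7. If the label matches, the agent is *out* and takes no part in later stages. The next $L$ actions give bits $a_1,\dots,a_L$, and $a_i+a_j$ is added to $b$. One more action may flip $b$. The state is then absorbed in $\mathsf{lose}$ if $b=1$, and in $\mathsf{win}$ otherwise.

The constant $C_1$ ensures that step 6 finishes within the stage. The state $\mathsf{lose}$ pays $-1$ in each of the last $H'$ steps, by which time all puzzles have ended. During the first block of each stage, all out states pay $\rho/W$ per step, where
$$\rho=\frac12+\frac{1-b_0}4-\frac{b_1H'p}2\in[-W,W].$$
All other rewards in this part are zero.

There are $O((H/\gamma)^3)$ puzzle and mask states. We can therefore take $S'\ge cS/m$ and use at most $S/6$ states in total.

**Positivity and completeness.** The first action chooses between two waiting states. The first pays $1$ per step until the stages begin and then moves to $\mathsf{rest}$. The second, the *probe*, pays nothing. It gives access to a binary tree through which any state above can be entered deterministically at any step of the last quarter.

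Take $\mathcal S_h$ to be the set of reachable states. Each of them is reached by a deterministic path, so Assumptions 1 and 2 hold with $\kappa=1$.

**The hidden parameters.** An *arm* of a stage consists of a departure time, a leaf and a nonzero pull action. There are $E=WS'(A-1)$ arms. An arm is *executed* if it is pulled in the arm branch.

Each stage independently draws a uniform tuple $(e,y^*,v^*,\theta)$, where $e$ is an arm and $\theta\in\{0,1\}^L$. If $e$ is executed and $z=y^*$, then
$$b=\langle x,v^*\rangle+\theta_i+\theta_j\quad\text{with probability }\frac{1+\eta}2 .$$
Nothing else changes. For a small constant $c_0$, set
$$\eta^2=\frac{c_0EML}{k\gamma pK},\qquad\Delta=\frac{b_1H'p\eta}2 .$$
The threshold on $K$ ensures $\eta\le1$.

**Values.** Call an episode *wasteful* if it probes, or if the agent pulls a nonzero action after seeing that it is in the arm branch. Let $B$ be the reward collected in the first waiting state, plus $G\rho$. We claim that every policy satisfies
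$$J(\pi)\le B+\Delta\sum_{g=1}^G\mathbb P(\text{stage }g\text{'s special arm is executed})-\tfrac12\mathbb P(\text{wasteful}).\tag{12}$$

A probing episode earns at most $H/4\le B-1/2$. In any other episode, a stage spent out contributes exactly $\rho$. It remains to consider a stage in which the agent takes part.

With probability $b_0$, the agent does not see the branch, and every pull has mean reward $1/2$. So the pull earns at most $1/2+(1-b_0)/4$ in expectation, less $1/2$ for a wasteful pull.

After the pull, a puzzle stays unobserved throughout with probability $b_1$. On this event, the agent follows an action sequence that does not depend on the puzzle state. Every label has probability at least $p$. So the stage leads to $\mathsf{lose}$ with probability at least $b_1p/2$, or at least $b_1p(1-\eta)/2$ if the special arm was executed. This proves (12).

Now consider a policy that knows the parameters.

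- It selects $e$ and $y^*$, and pulls action $0$ only if it has seen the arm branch.
- It then spells $v^*$, $y^*$ and $\theta$.
- If it sees a puzzle state, it uses the final flip to win.
- If it sees $\mathsf{rest}$, it abandons the sequence.

By the choice of $W$, either the sequence ends before the next departure block, or a return to $\mathsf{rest}$ is noticed by then except with probability $e^{-3\iota}$. The policy goes out with probability $p$ per stage, and $Gp=1/8$. In each stage that it enters, it executes $e$ with probability $b_0/2$. Hence
$$\max_\pi J(\pi)\ge B+\tfrac7{16}b_0G\Delta-1/K.\tag{13}$$

Consider also the instances in which one stage has no special arm. There, the same policy earns at least $B-1/K$. Suppose the algorithm has more than $K\gamma/M$ wasteful episodes in expectation on one of them. By (12), its regret is at least $K\gamma/(2M)-KG\Delta-1$. This exceeds the claimed bound by the threshold on $K$. We may therefore assume that there is no such instance.

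**Information.** Fix a stage and the parameters of all other stages. Let $\mathbb P_0$ be the law when this stage has no special arm. Fix $(e,y^*,v^*)$, and let $\mathbb P_\theta$ be the law with hidden vector $\theta$.

A non-probing episode *attempts* $e$ if it uses that departure time, leaf and pull action. A probing episode attempts $e$ if it executes $e$. An episode attempts at most one arm of the stage.

Generate the observation indicators by comparing independent uniform variables with the observation probabilities. The side information consists of these uniform variables and the trajectory through the pull step of $e$. In a non-probing episode, we hide the branch if the agent has not seen it. The law of the side information does not depend on $\theta$.

Call an attempt *exposed* if one of the $k$ states in step 5 is observed. This is determined by the side information and has probability at most $k\gamma$. The side information also determines the label $y$, and the vector $v$ that the agent spells if the attempt is not exposed.

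Let $Z=L^{-1/2}\sum_l(-1)^{\theta_l+\theta'_l}$. The record always includes the agent's remaining observations. There are three cases.

(a) *The attempt is wasteful, or it is exposed with $y=y^*$, or it is unexposed with $v=v^*$.* Add the branch and the first puzzle state to the record. In the arm branch, the likelihood ratio is
$$1+\eta\,\mathbb 1\{z=y^*\}(-1)^{b+\langle x,v^*\rangle+\theta_i+\theta_j}.$$
In the mask branch it is one. So $\mathbb E_0L^\theta L^{\theta'}\le1+p\eta^2Z^2/L$.

(b) *Case (a) does not apply, the branch is unseen, and the attempt is exposed.* Here $y\ne y^*$. Add only the first puzzle state to the record. Reward feedback does not reveal the branch, because the pull pays $1/2$ in both. The label $y^*$ has probability $(p+1/M)/2$. The likelihood ratio has the same form as in (a), with $\eta$ replaced by $\eta p/(p+1/M)$. So $\mathbb E_0L^\theta L^{\theta'}\le1+p^2M\eta^2Z^2/L$.

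(c) *In all other cases the likelihood ratio is one.* This is immediate if $e$ is not attempted, or if the agent has seen the mask branch. Otherwise, the attempt is unexposed and $v\ne v^*$. After step 5, the bias carries the factor $(-1)^{\langle x,v+v^*\rangle}$, which averages to zero because $x$ has been erased.

Apply Lemma 6 with $\chi=Z^2/4$. The law $\mathbb P_0$ does not depend on $(e,y^*,v^*)$. Averaging over this triple bounds $\mathbb E_0\sum_iI_i$ by
$$\frac{4Kp\eta^2}{EL}\Big(\frac\gamma M+\frac{k\gamma}M+\frac1Q+k\gamma pM\Big)\le\frac{16k\gamma Kp\eta^2}{EML}=16c_0 .$$
Choose $a$ and then $c_0$ small enough that the average total variation is at most $b_0/8$.

Under $\mathbb P_0$, the average fraction of episodes that attempt $e$ is at most $1/E\le b_0/8$. So under the prior, the special arm is executed in at most a fraction $b_0/4$ of the episodes, in expectation.

**Conclusion.** The last bound holds for every stage. By (12) and (13), the average regret is at least
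$$\tfrac3{16}b_0KG\Delta-1\ \ge\ cH\sqrt{\frac{K\,GE\,ML}{k\gamma}}-1 .$$
Finally, we have
$$GE\ge\frac{cHSA}m,\qquad L\ge c\min\{H,1/\gamma\},\qquad M\ge c\sqrt{\frac{1+H\bar\gamma}\iota},\qquad m,k\le C\iota .$$
Substituting these gives the theorem. All the instances share the same mechanism. ∎

### B.4 Proof of Theorem 3

Let $n$ be a power of two with $S/8<n\le S/4$. Let $\phi_1,\dots,\phi_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix.

The first action selects one of $S$ states, which is always observed. This state and the second action form an *arm*, so there are $SA$ arms. The states at step 3 are triples $(j,b,z)\in[n]\times\{\pm1\}^2$. The third action selects $(v,o)\in[n]\times\{\pm1\}$ and pays $(1+oz\phi_v(j))/2$. Surplus actions at steps 1 and 3 duplicate existing ones.

Draw an arm $e$, an index $v^*\in[n]$ and a vector $\theta\in\{\pm1\}^n$ uniformly. Set $\gamma_3(j,b,z)=1/2$ if $b=\theta_j$, and $\gamma_3(j,b,z)=1$ otherwise. An arm leads to $(j,b,z)$ with probability
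$$\frac{1+\epsilon\,zb\,\theta_j\phi_{v^*}(j)\,\mathbb 1\{\text{the arm is }e\}}{6n\,\gamma_3(j,b,z)} .$$
These probabilities sum to one, and Assumption 1 holds with $\kappa=2S$.

The third state is missing with probability $1/3$. If it is observed, the agent can earn $1$. If it is missing, orthogonality of the rows gives mean reward
$$\tfrac12+\tfrac12\,\epsilon\, o\,\mathbb 1\{\text{the arm is }e,\ v=v^*\}.$$
So every episode that does not use $e$ has regret at least $\epsilon/6$.

Let $\mathbb P_0$ be the law of the observations when $\epsilon=0$. It does not depend on $(e,v^*,\theta)$. Consider an episode that uses $e$, and let $v$ be the index the agent would choose on seeing "?". With $Z=\langle\theta,\theta'\rangle/\sqrt n$,
$$\mathbb E_0L^\theta L^{\theta'}=1+\frac{2\epsilon^2Z}{3\sqrt n}+\frac{\epsilon^2}3\,\mathbb 1\{v=v^*\}.$$
Lemma 6 therefore applies with $\chi=(1+|Z|)/4$ and
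$$I_i=4\epsilon^2\,\mathbb 1\{\text{the arm is }e\}\,\big(n^{-1/2}+\mathbb 1\{v=v^*\}\big).$$

Averaged over $(e,v^*)$, we have $\mathbb E_0\sum_iI_i\le8K\epsilon^2/(SA\sqrt n)$. Take $\epsilon^2=c_0SA\sqrt n/K$, with $c_0$ small enough that the average total variation is at most $1/4$. The expected fraction of episodes that use $e$ is then at most $1/(SA)+1/4\le1/2$. The average regret is at least $K\epsilon/12\ge cS^{3/4}\sqrt{AK}$. ∎
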